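\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{theoA}{Theorem A}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}_\alpha}
\newcommand{\W}{\mathcal{W}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}

\title{\bf\Large A Short Proof of the Limit Laws for Maxima of\\
Strongly Dependent Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Tan, Hashorva and Peng found the limit law of
$\sup_{[0,T(n)]}|X_n|$ for stationary Gaussian processes $X_n$ whose correlations satisfy
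Seleznjev's local conditions and $r_n(t)\log t\to r\in(0,\infty)$ uniformly in $n$. We give a short
proof of their theorem under the same assumptions. It rests on a one-sided comparison with an explicit
Gaussian field, and it uses Pickands' theorem for a single process only. The argument also gives their
half-normal limit for convex correlations such that, uniformly in $n$, $r_n(t)\to0$ and
$r_n(t)\log t$ eventually increases to infinity.

\section{Introduction}

Consider a stationary Gaussian process $\{X(t),t\ge0\}$ with continuous paths which is standard, that
is, centered with variance one. Suppose that for some $\alpha\in(0,2]$ its correlation function $R$
obeys
\begin{equation}\label{loc}
R(t)=1-|t|^\alpha+o(|t|^\alpha)\ \text{ as }t\to0,\qquad R(t)<1\ \text{ for }t>0 .
\end{equation}
Under Berman's condition $R(t)\log t\to0$, the law of $a_T(\sup_{[0,T]}X-b_T)$ tends to the Gumbel law
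$\Lambda(x)=\exp(-e^{-x})$ as $T\to\infty$; see Leadbetter et al.\ (1983). The norming constants are
\begin{equation}\label{ab}
a_T=\sqrt{2\log T},\qquad
b_T=a_T+a_T^{-1}\log\big(\Ha(2\pi)^{-1/2}a_T^{2/\alpha-1}\big),
\end{equation}
where $\Ha\in(0,\infty)$ is the Pickands constant. They come from the following theorem of Pickands
(1969), for which see also Piterbarg (1996) and Albin and Choi (2010). It is the only result on
extremes that we use without proof. We write $\Phi$ for the standard Gaussian distribution function and
$\Psi=1-\Phi$.

\begin{theoA}
Let $X$ be as above, with \eqref{loc}, and put $\mu(u)=\Ha u^{2/\alpha}\Psi(u)$. For each fixed $h>0$,
\[
\pk{\sup_{t\in[0,h]}X(t)>u}=h\mu(u)(1+o(1)),\qquad u\to\infty .
\]
\end{theoA}

Mittal and Ylvisaker (1975) showed that the limit is a Gaussian mixture of Gumbel laws if $R(t)\log t$
tends to a positive constant, and that it is Gaussian if $R(t)\log t$ tends to infinity regularly
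enough. Seleznjev (1991) studied $\sup|X_n|$ for a sequence of weakly dependent processes. Tan,
Hashorva and Peng (2012) combined these two directions; their results are Theorems \ref{th1} and
\ref{th2} below.

Their proof of Theorem \ref{th1} cuts $X_n$ into blocks. It takes from Seleznjev (1991) a uniform
version of Theorem~A and a discretization estimate at the critical mesh $u^{-2/\alpha}$. It then bounds
a two-sided Berman sum in four ranges, and it needs a further lemma to exclude a high maximum and a low
minimum in the same block. Lu and Peng (2019) follow a similar scheme for random fields. Li and Muirhead
(2026) obtain the Gaussian limit for the maximum of one process by a different method, under weaker
regularity assumptions. They center at the expected maximum and do not treat a finite limit of
$R(t)\log t$.

Our proof needs none of the four ingredients just listed. We view $|X_n(t)|$ as the maximum of
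$\sigma X_n(t)$ over $\sigma=\pm1$, and compare this field with one built from two independent copies
of a fixed process. A small time change orders the two covariances at short lags, and a small common
Gaussian term orders them at long lags. These are the ranges which otherwise call for sharp estimates,
and in a one-sided comparison they now contribute nothing. One crude bound covers all other pairs. It
can afford any power of $\log T$, so the grid can be taken fine enough for plain chaining.

The individual devices are known; what we add is their combination. The comparison inequality is that
of Slepian (1962) and Berman (1964), and a one-sided form is Theorem 4.2.1 of Leadbetter et al.\ (1983).
Writing a norm as a maximum over a sphere, and bounding a process by time changes of a fixed one, are
standard; see Piterbarg (1996). Muirhead (2023, Section 2.1.3) adds a common Gaussian variable to fix
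the sign of covariances; compare also Lemma 3.2 of Ding et al.\ (2017). The modelling of strong
dependence by one Gaussian variable and the truncation of convex correlations go back to Mittal and
Ylvisaker (1975).

The two theorems are stated in Section 2 and proved in Section 3.

\section{Main Results}

From now on $\{X_n(t),t\ge0\}$, $n\in\mathbb N$, are standard stationary Gaussian processes with a.s.\
continuous paths and correlation functions $r_n$, and $T(n)\to\infty$. We keep the labels of Tan et
al.\ (2012) for Seleznjev's local conditions and for the two kinds of strong dependence:
\begin{itemize}
\item[(A1)] $r_n(t)=1-c_n|t|^\alpha+\varepsilon_n(t)|t|^\alpha$ with $\alpha\in(0,2]$, $c_n\to1$ and
$\lim_{t\to0}\sup_n|\varepsilon_n(t)|=0$;
\item[(A2)] $\sup\{|r_n(t)|:\varepsilon\le t\le T(n),\ n\in\mathbb N\}<1$ for every $\varepsilon>0$;
\item[(B1)] $\lim_{t\to\infty}\sup_n|r_n(t)\log t-r|=0$ for some $r\in[0,\infty)$;
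\item[(B2)] $\lim_{t\to\infty}\inf_n r_n(t)\log t=\infty$.
\end{itemize}
With $\W$ a standard Gaussian variable, define the continuous distribution function
\[
\Lambda_r(x)=\EE{\exp\Big(-e^{-x-r}\big(e^{\sqrt{2r}\W}+e^{-\sqrt{2r}\W}\big)\Big)},\qquad x\in\R .
\]

\begin{theo}\label{th1}
Assume (A1), (A2) and (B1).

(i) If $u_n\to\infty$ and $T(n)\mu(u_n)\to\theta\in(0,\infty]$, then, with $\Lambda_r(-\infty)=0$,
\[
\lim_{n\to\infty}\pk{\sup_{t\in[0,T(n)]}|X_n(t)|\le u_n}=\Lambda_r(-\log\theta).
\]

(ii) With the constants \eqref{ab},
\[
\lim_{n\to\infty}\sup_{x\in\R}\left|
\pk{a_{T(n)}\Big(\sup_{t\in[0,T(n)]}|X_n(t)|-b_{T(n)}\Big)\le x}-\Lambda_r(x)\right|=0 .
\]
\end{theo}

\begin{rem}
We allow $r=0$ in (B1), so Seleznjev's limit $\exp(-2e^{-x})$ is proved along the way.
\end{rem}

\begin{theo}\label{th2}
Assume (A1) with $\alpha\le1$, (A2) and (B2). Let each $r_n$ be convex on $[0,\infty)$, let
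$r_n(t)\to0$ as $t\to\infty$ uniformly in $n$, and let $r_n(t)\log t$ be monotone on $[t_0,\infty)$ for
some $t_0\ge1$ and all $n$. Then, with $p_n=r_n(T(n))$,
\[
\lim_{n\to\infty}\sup_{x>0}\left|
\pk{p_n^{-1/2}\Big(\sup_{t\in[0,T(n)]}|X_n(t)|-\sqrt{1-p_n}\,b_{T(n)}\Big)\le x}
-(2\Phi(x)-1)\right|=0 .
\]
\end{theo}

\begin{rem}
Tan et al.\ (2012) ask for monotonicity for large $t$ without naming a threshold. The threshold has to
be read as independent of $n$. Indeed, take $T=T(n)\ge1$, $R(t)=(1+2\log(1+t))^{-1/2}$, $w=R(T)$ and
$r_n(t)=(1-w)R(t)+w(1-t/T)^+$. All the assumptions hold with $\alpha=1$, except that $t_0$ depends on
$n$. We can write $X_n(t)=\sqrt{1-w}\,X(t)+\sqrt w\,X'(t/T)$ with independent $X,X'$ of correlations
$R(t)$ and $(1-t)^+$. Theorem \ref{th2} for $X$ gives $\sup_{[0,T]}|X_n|\le(1-w)b_T+\OP(\sqrt w)$.
Since $p_n=(1-w)w$ and $\sqrt w\,b_T\to\infty$, the normalized supremum tends to $-\infty$ in
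probability.
\end{rem}

\section{Further Results and Proofs}

Throughout this section $n$ is large, limits are taken as $n\to\infty$, and
\[
T=T(n),\qquad a=a_T,\qquad b=b_T,\qquad S=Te^{-a}.
\]
Thus $b\sim a$ and $\log S\sim\log T$. Constants $C$ do not depend on $n$ and may change at each
occurrence. For fixed $x$ and $u=b+x/a$, \eqref{ab} and $\Psi(u)\sim(2\pi)^{-1/2}u^{-1}e^{-u^2/2}$ give
\begin{equation}\label{level}
T\mu(u)\to e^{-x},\qquad e^{-u^2}\le a^CT^{-2}.
\end{equation}
The first three lemmas are standard in substance. We prove them in the forms we need.

\begin{lem}\label{comp}
Let $U,V$ be centered Gaussian vectors in $\R^N$ with unit variances and covariance matrices
$\Gamma,\Gamma'$. For every $u\in\R$,
\[
\pk{\max_iU_i\le u}\le\pk{\max_iV_i\le u}
+\sum_{i<j:\ \Gamma_{ij}>\Gamma'_{ij}}\exp\Big(-\frac{u^2}{1+\Gamma_{ij}}\Big).
\]
\end{lem}

\begin{proof}
We may assume that both matrices are nonsingular: otherwise multiply all off-diagonal entries by
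$1-\varepsilon$ and let $\varepsilon\downarrow0$. Let $f_h$ be the centered Gaussian density with
covariance $\Gamma^h=h\Gamma+(1-h)\Gamma'$. Taking Fourier transforms gives the identity of Plackett
(1954),
\[
\partial_hf_h=\sum_{i<j}(\Gamma_{ij}-\Gamma'_{ij})\,\partial_i\partial_jf_h .
\]
Integrate $\partial_i\partial_jf_h$ over $(-\infty,u]^N$, first in $x_i$ and $x_j$. The result lies
between $0$ and the marginal density of these two coordinates at $(u,u)$. Now integrate over
$h\in[0,1]$. Pairs with $\Gamma_{ij}\le\Gamma'_{ij}$ contribute at most $0$, and any other pair
contributes at most
\[
\int_{\Gamma'_{ij}}^{\Gamma_{ij}}\frac{e^{-u^2/(1+z)}}{2\pi\sqrt{1-z^2}}\,dz
\le e^{-u^2/(1+\Gamma_{ij})}.\qedhere
\]
\end{proof}

When the sum is empty this is Slepian's inequality, which passes to continuous processes through
increasing finite sets. Next, put $D_k=2^{-k}\mathbb Z\cap[0,T]$ and
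$m=\lceil12\alpha^{-1}\log_2a\rceil$, so that $2^m\le a^C$.

\begin{lem}\label{grid}
If $V=V_n$ are centered continuous Gaussian processes with $\EE{(V(t)-V(s))^2}\le C_0^2|t-s|^\alpha$
for a fixed $C_0>0$, then $\max_{[0,T]}V-\max_{D_m}V=\oP(1/a)$.
\end{lem}

\begin{proof}
The increment of $V$ between two neighbours in $D_k$ exceeds $C_0ka2^{-k\alpha/2}$ in modulus with
probability at most $2e^{-k^2a^2/2}=2T^{-k^2}$. The probability that this happens for some $k\ge2$ and
some neighbours is at most $\sum_{k\ge2}2^{k+1}T^{1-k^2}\to0$. Suppose it does not happen, and round
$t\in[0,T]$ down to $D_m,D_{m+1},\dots$. Consecutive roundings are equal or are neighbours in the finer
grid, and they converge to $t$. Hence
\[
0\le\max_{[0,T]}V-\max_{D_m}V\le C_0a\sum_{k>m}k2^{-k\alpha/2}\le Ca2^{-m\alpha/4}\le Ca^{-2}.\qedhere
\]
\end{proof}

We now fix the reference process. Take a smooth, even, compactly supported $g\ge0$ with $\int g^2=1$.
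The function $e^{-|t|^\alpha}(g*g)(t)$ is a product of correlation functions, and it equals
$1-c|t|^\alpha+o(|t|^\alpha)$ near $0$ for some $c>0$. Rescaling time gives a correlation function
$R\ge0$ which satisfies \eqref{loc} and vanishes on some $[\ell,\infty)$. Let $\zeta$ be a standard
stationary Gaussian process with correlation $R$. By Kolmogorov's criterion we may take it continuous.

\begin{lem}\label{gum}
For fixed $\lambda>0$ and $x\in\R$,
$\pk{\max_{[0,\lambda T]}\zeta\le b+x/a}\to\Lambda(x-\log\lambda)$.
\end{lem}

\begin{proof}
Fix $h>0$. Cut $[0,\lambda T]$ into intervals of alternating lengths $h$ and $\ell$ and a bounded
remainder. The restrictions of $\zeta$ to the intervals of length $h$ are independent. By Theorem A and
\eqref{level}, the probability that $\zeta\le b+x/a$ on all of them tends to
$\exp(-\lambda e^{-x}h/(h+\ell))$, while an exceedance elsewhere has probability at most
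$\lambda e^{-x}\ell/(h+\ell)+o(1)$. Let $h\to\infty$.
\end{proof}

The next lemma is the main step. So that it serves both theorems, we replace (B1) by two weaker
conditions:
\begin{itemize}
\item[(C1)] $|r_n(t)|\log t\le C+\eta_n\log(T/t)$ for $1\le t\le T$, where $0\le\eta_n\to0$;
\item[(C2)] $\sup_{S\le t\le T}|r_n(t)\log T-r|\to0$ for some $r\in[0,\infty)$.
\end{itemize}

\begin{lem}\label{main}
Assume (A1), (A2), (C1) and (C2), and let $\Sigma$ be $\{1\}$ or $\{-1,1\}$. Then
\[
a\Big(\max_{\sigma\in\Sigma}\max_{t\in[0,T]}\sigma X_n(t)-b\Big)\ \xrightarrow{\ d\ }\
Z:=\max_{\sigma\in\Sigma}\big(G_\sigma-r+\sigma\sqrt{2r}\,\W\big),
\]
where $G_1,G_{-1},\W$ are independent and $G_{\pm1}$ have distribution function $\Lambda$.
\end{lem}

\begin{proof}
For a field $U$ on $[0,T]\times\Sigma$ write $M^*(U)=a(\max U-b)$.

\smallskip
\emph{Step 1: the two fields.} Fix a positive $\lambda\ne1$ and put $\rho=r/\log T$. With copies
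$\zeta_{\pm1}$ of $\zeta$, independent of each other and of $\W$, define the standard fields
\[
X(t,\sigma)=\sigma X_n(t),\qquad
Y(t,\sigma)=\sqrt{1-\rho}\,\zeta_\sigma(\lambda t)+\sigma\sqrt\rho\,\W .
\]
For a pair of points $(s,\sigma),(t,\sigma')$ at lag $d=|t-s|$, their covariances are
\[
\begin{array}{c|cc}
&\sigma=\sigma'&\sigma\ne\sigma'\\ \hline
\Gamma_X&r_n(d)&-r_n(d)\\
\Gamma_Y&\rho+(1-\rho)R(\lambda d)&-\rho
\end{array}
\]
Since $a\sqrt\rho=\sqrt{2r}$ and $ab(1-\sqrt{1-\rho})\to r$, Lemma \ref{gum} gives
\begin{equation}\label{model}
M^*(Y)=\max_{\sigma\in\Sigma}\Big(\sqrt{1-\rho}\;a\big(\max_{[0,\lambda T]}\zeta_\sigma-b\big)
-ab\big(1-\sqrt{1-\rho}\big)+\sigma\sqrt{2r}\,\W\Big)\ \xrightarrow{\ d\ }\ Z+\log\lambda .
\end{equation}

\emph{Step 2: ordering the covariances.} Set $(U,V)=(X,Y)$ if $\lambda<1$, and $(U,V)=(Y,X)$ if
$\lambda>1$. For equal signs, (A1) and \eqref{loc} show that
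\[
(1-\Gamma_X)/d^\alpha\to1,\qquad(1-\Gamma_Y)/d^\alpha\to\lambda^\alpha
\]
as $d\to0$ and $n\to\infty$ jointly. So Lemma \ref{grid} applies to each $V(\cdot,\sigma)$. Moreover,
there is a fixed $\varepsilon>0$ such that, for large $n$ and $d\le\varepsilon$, we have
$\Gamma_U\le\Gamma_V$ for equal signs and $\Gamma_U\le0$ for opposite signs.

Put $\delta=2\sup_{S\le t\le T}|r_n(t)-\rho|$, which is $o(a^{-2})$ by (C2). With a new independent
standard Gaussian variable $\W'$, let
\[
V'=\sqrt{1-\delta}\,V+\sqrt\delta\,\W',\qquad\text{so that}\qquad
\Gamma_{V'}=\Gamma_V+\delta(1-\Gamma_V)\ge\Gamma_V .
\]
If $d\ge S$, then $R(\lambda d)=0$, hence $|\Gamma_U-\Gamma_V|\le\delta/2$ and $\Gamma_V\le1/2$, and
therefore $\Gamma_U\le\Gamma_{V'}$. Call a pair \emph{bad} if $\Gamma_U>\Gamma_{V'}$. We have shown
that a bad pair has $d<S$, and has either $d>\varepsilon$ or $\Gamma_U\le0$.

\smallskip
\emph{Step 3: the bad pairs.} For a bad pair put $z=\max(\Gamma_U,0)$ and $y=\max(d,1)$. There is a
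fixed $\gamma\in(0,1)$ such that
\[
z\le\gamma,\qquad z\log y\le C+\eta_n\log(T/y).
\]
For $U=X$ this follows from (A2) and (C1). For $U=Y$ it holds because $\rho\log T=r$ and $R$ is
continuous, compactly supported and less than $1$ away from $0$. Fix $\beta$ with
$2\gamma/(1+\gamma)<\beta<1$, fix $x\in\R$, and let $u=b+x/a$. By \eqref{level},
\[
e^{-u^2/(1+\Gamma_U)}\le a^CT^{-2/(1+z)}
\le a^CT^{-2}\Big(\frac Ty\Big)^{2z/(1+z)}y^{2z}
\le a^CT^{-2}\Big(\frac Ty\Big)^{\beta}.
\]
For each integer $j\ge1$, the grid $D=D_m\times\Sigma$ contains at most $a^CT$ pairs with
$j-1\le d<j$, and these have $y\ge j/2$. Consequently
\begin{equation}\label{bad}
\sum_{\text{bad pairs in }D}e^{-u^2/(1+\Gamma_U)}
\le a^CT^{\beta-1}\sum_{1\le j\le S+1}j^{-\beta}
\le a^C\Big(\frac ST\Big)^{1-\beta}=a^Ce^{-(1-\beta)a}\to0 .
\end{equation}

\emph{Step 4: conclusion.} By Lemma \ref{comp} and \eqref{bad},
\[
\pk{M^*(U)\le x}\le\pk{\max_DU\le u}\le\pk{\max_DV'\le u}+o(1).
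\]
Lemma \ref{grid} and $\delta=o(a^{-2})$ give $a(\max_DV'-b)=\sqrt{1-\delta}\,M^*(V)+\oP(1)$. Hence
\[
\pk{M^*(U)\le x}\le\pk{M^*(V)\le x'}+o(1)\qquad\text{whenever }x<x'.
\]
Apply this with $\lambda=e^{\tau}$ and with $\lambda=e^{-\tau}$, where $\tau>0$, taking the two levels
$\tau$ apart. As $Z$ has no atoms, \eqref{model} yields for every $x$
\[
\pk{Z\le x-2\tau}\le\liminf_{n\to\infty}\pk{M^*(X)\le x}
\le\limsup_{n\to\infty}\pk{M^*(X)\le x}\le\pk{Z\le x+2\tau}.
\]
Let $\tau\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By (B1), $|r_n(t)|\log t$ is bounded over all $n$ and $t\ge1$, so (C1) holds with $\eta_n=0$. Condition
(C2) follows from (B1) and $\log S\sim\log T$. Apply Lemma \ref{main} with $\Sigma=\{-1,1\}$.
Conditioning on $\W$ shows that $Z$ has distribution function $\Lambda_r$. This function is continuous,
so the convergence is uniform in $x$, which proves (ii).

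For (i), note that $\mu(u)$ is decreasing for large $u$. By \eqref{level}, eventually $u_n\le b+x/a$ if
$e^{-x}<\theta$, and $u_n\ge b+x/a$ if $e^{-x}>\theta$. Use (ii) and let $x\to-\log\theta$; when
$\theta=\infty$ only the first inequality is needed.
\end{proof}

We turn to Theorem \ref{th2}, assume its hypotheses and write $p=p_n$. Then $p\to0$ and
$pa^2\to\infty$. Each $r_n$ is nonincreasing, being convex with limit $0$. By (B2), $r_n(t)\log t$ is
nondecreasing on $[t_0,\infty)$, so
\begin{equation}\label{mono}
0\le(r_n(t)-p)\log t\le p\log(T/t),\qquad t_0\le t\le T .
\end{equation}
The criterion of P\'olya (1949) states that an even continuous function which equals $1$ at $0$, is
convex on $[0,\infty)$ and tends to $0$ at infinity is positive definite. Hence, for $s\in\{S,T\}$,
there is a standard stationary Gaussian process $\xi_s$ with correlation
\[
R_s(t)=\frac{(r_n(t)-r_n(s))^+}{1-r_n(s)} .
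\]
By (A1) we may take it continuous.

\begin{lem}\label{conc}
Under the assumptions of Theorem \ref{th2}, $\max_{[0,T]}\xi_T=b+\oP(\sqrt p)$.
\end{lem}

\begin{proof}
The functions $R_S$ satisfy (A1) because $r_n(S)\to0$, and (A2) because $0\le R_S\le r_n$. They satisfy
(C1) with $\eta_n=2p$ by \eqref{mono}, and (C2) with $r=0$ because they vanish on $[S,\infty)$. Lemma
\ref{main} with $\Sigma=\{1\}$ therefore gives $M:=\max_{[0,T]}\xi_S=b+\OP(1/a)$.

Put $\kappa=R_T(S)$. Taking $t=S$ in \eqref{mono} shows that $\kappa=O(p/a)$. We have
\[
R_S\le R_T\le\kappa+(1-\kappa)R_S ,
\]
since the second relation is an equality on $[0,S]$, and $R_S=0\le R_T\le\kappa$ beyond $S$. By
Slepian's inequality, $\max_{[0,T]}\xi_T$ lies stochastically between
$\sqrt{1-\kappa}\,M+\sqrt\kappa\,\W'$ and $M$, where $\W'$ is standard Gaussian and independent of $M$.
Both bounds are $b+\OP(1/a+\kappa a+\sqrt\kappa)=b+\oP(\sqrt p)$.
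\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
On $[0,T]$ the process $X_n$ has the law of $\sqrt{1-p}\,\xi_T+\sqrt p\,\W$, with $\W$ independent of
$\xi_T$. By symmetry Lemma \ref{conc} also holds for $-\xi_T$. Thus
\[
\sup_{[0,T]}|X_n|\overset{d}{=}
\max_{\sigma=\pm1}\Big(\sqrt{1-p}\,\max_{[0,T]}(\sigma\xi_T)+\sigma\sqrt p\,\W\Big)
=\sqrt{1-p}\;b+\sqrt p\,\big(|\W|+\oP(1)\big).
\]
The distribution function of $|\W|$ is continuous and equals $2\Phi(x)-1$ for $x>0$, so the convergence
is uniform in $x$.
\end{proof}

\end{document}
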